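# Constant-Time Attention is an SSM: A Converse to State Space Duality and the Cost of Autoregression

Claude

*Autonomous unpublished manuscript*

## Abstract

State space models (SSMs) generate each token in constant time because their memory has constant size. One might hope for a layer that keeps an unbounded memory and consults only a little of it per token. We prove that no analytic, time-invariant layer does this. If such a layer can be decoded exactly with $O(1)$ amortized memory reads per token, even with unlimited memory and computation, then it has a finite-dimensional state. If it is a form of attention, then it is a selective SSM whose gates see a fixed window of tokens.

The proof determines the cost of decoding. For a relative-position mask that needs state size $r(n)$ on $n$ tokens, the optimal number of reads per token is, up to constants, the number of times $r$ must be iterated to bring the length $T$ down to one. For every other mask, we determine this cost within a factor $O(\log\log T)$ from the ranks of its blocks, and we show that this gap is attained.

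## 1 Introduction

Dao and Gu (2024) showed that SSMs are the sequence transformations with semiseparable matrices, and that many of them are also forms of masked attention. They then asked the converse: which forms of attention have efficient autoregression, meaning constant time per generated token?

Their answer (Theorem 5.2 and Appendix C.2) uses a definition that they describe as narrow. Each output is assumed to be a linear combination of the current input and boundedly many earlier outputs, which already makes the memory bounded. A constant-time decoder could do much more. It could store its whole history, index it, and occasionally run an expensive computation over a long stretch of it. Lower bounds on state size say nothing about such a decoder.

We study the question without restricting memory. The resource we count is **traffic**, the amortized number of memory cells read per token, which is a lower bound on running time.

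**A Converse to Duality.** For analytic, time-invariant models, bounded traffic forces a bounded state (Section 4).

- Attention, with arbitrary input-dependent scores and gates, has bounded traffic if and only if it is a selective SSM whose parameters depend on a fixed window of tokens.
- Kernel attention with a relative-position mask has bounded traffic in exactly two cases: sliding-window attention, and linear attention whose mask is a time-invariant SSM.
- A general nonlinear model with bounded traffic retains only boundedly many real numbers about its past.

**The Cost of Decoding.** These results follow from a quantitative law (Section 3). Let $r(n)$ be the state size that a mask needs on windows of $n$ tokens, and let $r^*$ be its iterate count, in the sense of $\log^*$. The optimal traffic of every Toeplitz mask lies between $(r^*(T)-5)/4$ and $3r^*(T)$. The upper bound comes from nested passes of the chunked SSM algorithm.

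**Arbitrary Masks.** Without time invariance, we use the largest total rank $\beta$ of a family of disjoint blocks touching the diagonal (Section 5). Every decoder makes at least $\beta$ reads. An explicit decoder makes $O(\beta\log\log T)$, and some masks need this many. The same characterization holds at finite precision, with numerical ranks.

## 2 Background and Overview

### 2.1 Masks and Corner Blocks

Time runs over $1,\dots,T$, and $(s,t]$ denotes an interval of integers. Logarithms have base two.

A **causal matrix** is block lower triangular, with one block row and one block column per time step. A **mask** $L$ is a causal matrix with scalar entries. We identify it with the map $y=Lx$.

The **corner block** of shape $(a,b)$ at cut $t$ is the submatrix with columns $(t-a,t]$ and rows $(t,t+b]$. It describes how the last $a$ inputs affect the next $b$ outputs. The least state size of an SSM computing $L$, with a direct input-to-output term, is the largest rank of a corner block (Dewilde and van der Veen 1998). This differs by at most one from the semiseparable order used by Dao and Gu.

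**Definition 2.1.** The **state profile** $r(n)$ of a causal matrix is the largest rank of a corner block with $a+b\le n$. Set

$$n_0=T,\qquad n_{k+1}=\min\{r(n_k),\lfloor n_k/2\rfloor\}. \tag{1}$$

The **iterated state size** $r^*(T)$ is the least $K$ with $n_K\le1$.

For masks, $r(n)\le\lfloor n/2\rfloor$, so (1) simply iterates $r$.

For a nondecreasing $r$ defined on all positive integers,

$$r^*\text{ is bounded}\iff r\text{ is bounded}. \tag{2}$$

Indeed, if $r\le N$ with $N\ge1$, then $r^*\le1+\log N$. If $r$ is unbounded, then the map in (1) tends to infinity, and so does each of its iterates.

### 2.2 Decoders

**Definition 2.2.** A **decoder** is a program with an unlimited memory of real-valued cells. At step $t$ it receives $x_t$, reads and writes cells, and emits $y_t$. Only the memory survives between steps.

The program may depend arbitrarily on the model, on $T$ and on $t$. It may use real constants, analytic functions, sign tests and rounding, and it may use computed integers as addresses. It must halt with the correct outputs on almost every input.

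Its **traffic** is its worst-case total number of reads divided by $T$. We write $\tau$ for the least traffic of any decoder.

A read at step $t$ of a cell last written at step $s<t$ is a **message** from $s$ to $t$. It has **lag** $t-s$, and we place it at the matrix position $(t,s)$.

**Definition 2.3.** A **cover** of a causal matrix assigns nonnegative weights to the positions below the diagonal, so that each corner block has weight at least its rank.

The next lemma is a differential form of the information transfer argument of Pătraşcu and Demaine (2006).

**Lemma 2.4.** *Every decoder of an analytic model has a nonempty open set $U$ of inputs on which it executes the same instructions with the same addresses. At each point of $U$, the following holds for all adjacent intervals $I=(t-a,t]$ and $J=(t,t+b]$.*

*With respect to the inputs in $I$, the differential of each output in $J$ lies in the span of the differentials of the messages from $I$ to $J$.*

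*In particular, the messages cover the Jacobian of the model.*

*Proof.* There are countably many execution traces, so one of them is followed on a set $E$ of positive measure. As a straight-line program, this trace defines analytic functions on an open set containing $E$. Choose a ball in that set which meets $E$ in positive measure.

Each tested quantity, including the remainder in each rounding, vanishes either on the whole ball or on a null set. Take a point of $E$ in the ball outside these null sets. A neighborhood $U$ of this point follows the same trace. By continuity the outputs are correct throughout $U$.

Every value handled during $J$ is computed from three sources: inputs in $J$, cells unchanged since before $I$, and messages from $I$ to $J$. The first two do not depend on the inputs in $I$. The chain rule gives the claim. ∎

### 2.3 Overview

All but two of our lower bounds show that covers must be heavy. The exceptions, Theorems 4.2(b) and 5.2, use the span statement in Lemma 2.4. All our decoders for masks send the image of a corner block in a basis of its column space. The table lists some consequences.

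| Model | State profile | Traffic |
|---|---|---|
| Positive mixture of $N\ge2$ distinct exponential decays, $T\ge2N$ | $\min\{N,\lfloor n/2\rfloor\}$ | $\Theta(\log N)$ |
| Fixed hierarchical mask with rank-one blocks | $O(\log n)$ | $O(\log^*T)$ |
| Power-law decay | $\lfloor n/2\rfloor$ | $\Theta(\log T)$ |
| Causal attention with the exponential kernel | $\lfloor n/2\rfloor$ | $\Theta(T)$ |

## 3 The Cost of Decoding is the Iterated State Size

**Theorem 3.1.** *Every mask satisfies $\tau\le3r^*(T)$. Every Toeplitz mask satisfies*

$$\frac{r^*(T)-5}{4}\le\tau\le3r^*(T).$$

Section 3.1 gives the decoder. Section 3.2 proves the lower bound in a form that also applies to input-dependent and nonlinear models.

### 3.1 Nested Chunking

The block decomposition of Dao and Gu passes a state between chunks and treats each chunk separately. We choose the chunk length equal to the state size and then repeat the decomposition inside each chunk.

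Stage $k$ begins with a partition of time into windows of length at most $n_k$. Stage $0$ has a single window. Cut each window $W$ into chunks of length $m=\max\{1,n_{k+1}\}$, with a shorter last chunk if necessary. This stage handles the entries of $L$ that join different chunks of the same window. The chunks become the windows of the next stage.

At a chunk boundary $t$ inside $W$, define

$$\sigma_t=L[W_{>t},W_{\le t}]\;x_{W_{\le t}}.$$

This vector lies in the column space of a corner block, so it can be stored in $r(n_k)\le m$ cells. It is determined by the vector at the preceding boundary and the inputs of the chunk that has just ended.

At step $t$ the decoder reads these at most $2m$ cells and stores $\sigma_t$. It also writes the entries of $\sigma_t$ that belong to the next chunk. Each of these is read once, when its output is due.

A window has at most $|W|/m$ boundaries, so each stage makes at most $3T$ reads. After $r^*(T)$ stages the windows are single tokens, and the diagonal of $L$ needs no reads. This proves the upper bound.

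### 3.2 Stationary Matrices Need Heavy Covers

Call a causal matrix **stationary** if the rank of a corner block depends only on its shape. Write this rank as $\rho(a,b)$, with $\rho(a,0)=0$. Toeplitz masks are stationary.

The key property is that a large state must show up in a short run of outputs.

**Lemma 3.2.** *In a stationary matrix, $\rho(n,m)\ge\min\{m,r(n)\}$ whenever $n+m\le T$.*

*Proof.* Suppose $\rho(n,m)<m$. Then $\rho(n,b)=\rho(n,b-1)$ for some $1\le b\le m$. On the columns $(0,n]$, block row $n+b$ therefore lies in the span of block rows $n+1,\dots,n+b-1$.

Take any shape $(a,b')$ with $b'\ge b$ and $a+b'\le n$, and place it at cut $n+b-b'$. Its columns lie in $(0,n]$. Its rows end at $n+b$ and include $n+1,\dots,n+b-1$. Its last block row is thus redundant, so $\rho(a,b')=\rho(a,b'-1)$.

It follows that every shape with $a+b'\le n$ has rank at most $\rho(a,b-1)\le\rho(n,m)$. Hence $r(n)\le\rho(n,m)$. ∎

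**Proposition 3.3.** *Every cover of a stationary matrix has total weight at least $T(r^*(T)-5)/4$.*

*Proof.* Let $K=r^*(T)$, and let $e_\ell$ be the total weight at lag $\ell$. Fix $k\le K-2$. We claim that

$$\sum_{\ell<2n_k}e_\ell\,\min\{\ell/n_{k+1},\,1\}\ \ge\ T-2n_k. \tag{3}$$

This is trivial if $2n_k\ge T$. Otherwise there are at least $T-2n_k$ corner blocks of shape $(n_k,n_{k+1})$. By Lemma 3.2, each has rank at least $n_{k+1}$. A position of lag $\ell$ lies in at most $\min\{\ell,n_{k+1}\}$ of them, and in none if $\ell\ge2n_k$. Summing the cover inequalities and dividing by $n_{k+1}$ gives (3).

Now sum (3) over $k=0,\dots,K-2$ and consider the coefficient of $e_\ell$. The sequence $n_k$ at least halves at each step. Hence the indices with $n_{k+1}\ge\ell$ contribute at most $2$ in total, and at most two indices satisfy $n_{k+1}<\ell<2n_k$. The coefficient is therefore at most $4$. Since $\sum_kn_k\le2T$,

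$$4\sum_\ell e_\ell\ \ge\ (K-1)T-4T.\qquad∎$$

Together with Lemma 2.4, this completes the proof of Theorem 3.1.

### 3.3 Examples

**Decay masks.** Suppose $L_{ts}=\int\gamma^{t-s}\,d\nu(\gamma)$ for a finite positive measure $\nu$ on $(0,1]$. With its columns reversed, a corner block of shape $(a,a)$ is a moment matrix, of rank $\min\{a,|\operatorname{supp}\nu|\}$. This gives the first row of the table. It also gives the third, since $(t-s+1)^{-\alpha}$ has this form with infinite support for every $\alpha>0$.

**Hierarchical masks.** Suppose the block between any two sibling dyadic intervals has rank at most one. The masks of log-linear attention (Guo et al. 2025) have this property. A corner block with $a+b\le n$ meets $O(\log n)$ such blocks. A fixed mask of this kind therefore has traffic $O(\log^*T)$.

**Sparse masks.** A Toeplitz mask can be decoded with one read per nonzero lag. By choosing an infinite but very sparse set of lags, we obtain unbounded traffic that grows as slowly as we like. So the converse in the next section has no uniform growth rate.

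## 4 Constant-Time Models are State Space Models

A model defined at all lengths has **bounded traffic** if $\sup_T\tau<\infty$. We treat general attention first, then kernel attention, and then nonlinear models.

### 4.1 Attention

Write a token as $x_t=(z_t,v_t)$. Here $v_t\in\mathbb R$ is a value, and $z_t$ collects the queries, keys and gates. It ranges over a connected open set. **Time-invariant analytic attention** is a model

$$y_t=\sum_{s\le t}M_{ts}(z)\,v_s,\qquad M_{ts}(z)=\mu_{t-s}(z_s,\dots,z_t), \tag{4}$$

where $\mu_0,\mu_1,\dots$ are arbitrary analytic functions. This includes long convolutions, linear attention, the selective SSMs of Mamba and Mamba-2, and exponential attention scores with relative position encodings.

**Theorem 4.1.** *For the model (4), the following are equivalent.*

1. *It has bounded traffic.*
2. *There is an $N$ such that every corner block of $M(z)$ has rank at most $N$, for all inputs and all lengths.*
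3. *Outside a null set of inputs, it is a selective SSM*

$$h_t=A(z_{t-w},\dots,z_t)\,h_{t-1}+B(z_{t-w},\dots,z_t)\,v_t,\qquad y_t=C^\top h_t,\qquad h_0=0.$$

*In (3), the window $w$ and the state size are finite, the entries of $A$ and $B$ are ratios of analytic functions, and the $z_t$ with $t\le0$ are fixed constants. None of these depends on $T$. The state size can be taken at most $2N+1$.*

*Proof.* (1 ⇒ 2). Let $\rho(a,b)$ be the maximum over $z$ of the rank of a corner block of shape $(a,b)$. By (4), it depends on neither the cut nor the length. Let $r$ be the corresponding profile.

Each block attains its maximum rank outside the zero set of a nonzero analytic function. The open set of Lemma 2.4 therefore contains an input at which $M(z)$ is stationary with profile $r$. Since $M(z)$ is the Jacobian with respect to the values, the messages cover it. Proposition 3.3 gives $\tau\ge(r^*(T)-5)/4$. Thus $r^*$ is bounded, and by (2) so is $r$.

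(2 ⇒ 3). Put $\rho(\infty,b)=\sup_a\rho(a,b)\le N$. Let $m$ be the least integer with $\rho(\infty,m+1)=\rho(\infty,m)$. Adding a row raises the rank by at most one, so $\rho(\infty,m)=m\le N$.

Choose $a$ with $\rho(a,m)=m$. Choose an $m\times m$ minor $\Delta$ of the block of shape $(a,m)$ that is not identically zero, with $\Delta=1$ if $m=0$. Set $w=a+m$.

Let $t>w$, and suppose that this minor is nonzero at cut $t-m-1$. On the columns $s<t-m$, rows $t-m,\dots,t-1$ are independent, and adding row $t$ cannot raise the rank. Hence

$$M_{ts}=\sum_{i=1}^m\alpha_iM_{t-i,s}\qquad\text{for all }s<t-m.$$

Cramer's rule determines the $\alpha_i$ from the columns of $\Delta$ alone. They are therefore fixed ratios of analytic functions of $z_{t-w},\dots,z_t$. So are the coefficients $\gamma_j=M_{t,t-j}-\sum_i\alpha_iM_{t-i,t-j}$ for $0\le j\le m$. We obtain

$$y_t=\sum_{i=1}^m\alpha_i\,y_{t-i}+\sum_{j=0}^m\gamma_j\,v_{t-j}. \tag{5}$$

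To make (5) hold from $t=1$, prepend $w$ tokens with value zero. This changes no output. Choose their $z$-coordinates so that none of the finitely many affected denominators vanishes identically. Then (5) is an SSM with state $h_t=(y_t,\dots,y_{t-m},v_t,\dots,v_{t-m+1})$.

(3 ⇒ 1). Store the state and the last $w$ tokens. ∎

The last decoder performs a fixed number of operations per token. So for these models, bounded amortized traffic is equivalent to constant worst-case time. Equation (5) is the autoregressive form assumed by Dao and Gu, with a moving-average term added. Here it is derived from the running time.

**Remark.** The window is necessary in general. The model $y_t=e^{z_tz_{t-1}}v_{t-1}$ has bounded traffic, but its kernel has infinite rank, so no SSM whose parameters see only the current token computes it.

**Remark.** Dividing row $t$ by a nonvanishing analytic function of $z_1,\dots,z_t$ changes no rank. Bounded traffic for a normalized version of (4) therefore also implies statements 2 and 3 for its numerator.

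### 4.2 Masked Kernel Attention

Consider

$$y_t=\sum_{s\le t}L_{ts}\,\kappa(q_t,k_s)\,v_s, \tag{6}$$

where $\kappa\not\equiv0$ is analytic on a product of connected open sets. The **rank** of $\kappa$ is the dimension of the span of the functions $\kappa(\cdot,k)$.

**Theorem 4.2.**

*(a) If $\kappa$ has finite rank $N$ and $L$ is Toeplitz with profile $r$, then $(r^*(T)-5)/4\le\tau\le3Nr^*(T)$.*

*(b) If $\kappa$ has infinite rank, then for every mask $L$, every decoder makes at least one read for each nonzero entry of $L$ below the diagonal. A key-value cache is optimal up to the size of one key-value pair.*

*Proof.* (a) Take all queries equal and all keys equal, with $\kappa(q,k)\ne0$. The attention matrix is then a nonzero multiple of $L$. At generic inputs, its corner ranks are therefore at least those of $L$. The messages cover $L$, and Proposition 3.3 applies.

For the upper bound, write $\kappa(q,k)=\sum_{i=1}^N\phi_i(q)\psi_i(k)$. Run the decoder of Section 3.1 on each sequence $\psi_i(k_s)v_s$, and combine the outputs with coefficients $\phi_i(q_t)$.

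(b) Some $T\times T$ kernel determinant is nonzero. The open set of Lemma 2.4 therefore contains an input at which $\kappa(\cdot,k_1),\dots,\kappa(\cdot,k_T)$ are linearly independent. By analyticity they remain independent on every ball of queries.

Vary only $q_t$, within a small ball. The messages into step $t$ were written earlier, so their differentials do not change. Restricted to the earlier values, their span contains every vector $(L_{ts}\kappa(q_t,k_s))_{s<t}$. These vectors span a space whose dimension is the number of $s<t$ with $L_{ts}\ne0$. Sum over $t$. ∎

**Corollary 4.3.** *Let $L_{ts}=f_{t-s}$. The model (6) has bounded traffic if and only if $f$ has finite support, or $\kappa$ has finite rank and $f$ eventually satisfies a linear recurrence with constant coefficients.*

*Proof.* Combine Theorem 4.2 with (2) and Kronecker's theorem, which says that a sequence has finite Hankel rank exactly when it eventually satisfies such a recurrence. ∎

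### 4.3 Nonlinear Models

Let $y_t=F_t(x_1,\dots,x_t)\in\mathbb R^P$, where the tokens range over a connected open subset of $\mathbb R^d$ and each $F_t$ is analytic. Call the model **time-invariant** if it has a padding token $x^\circ$ with

$$F_{t+1}(x^\circ,x_1,\dots,x_t)=F_t(x_1,\dots,x_t).$$

Examples are deep stacks of convolutions, recurrences and analytic MLPs that start in equilibrium under the input $x^\circ$.

**Theorem 4.4.** *Suppose such a model has bounded traffic. Then there is a $w$, independent of the length, with the following properties. Let $h_t$ consist of the last $w$ inputs and the last $w$ outputs.*

*(a) Near almost every input sequence, $y_t$ is an analytic function of $h_{t-1}$ and $x_t$.*

*(b) Fix any finite collection of continuations. The map from a prefix $(x_1,\dots,x_t)$ to the outputs on all these continuations has Jacobian rank at most $w(d+P)$ everywhere.*

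Part (b) bounds the number of real coordinates of the past that can be recovered, however the model is queried.

*Proof.* Let $\rho_t(a,b)$ be the maximum rank of the Jacobian's corner block of shape $(a,b)$ at cut $t$. Padding shows that it is nondecreasing in $t$. It is bounded by $Pb$, so it eventually equals a limit $\rho(a,b)$. Let $r$ be the profile of these limits, and let $c$ bound the traffic.

Fix $n$. Choose $t_0$ after which all shapes with $a+b\le n$ have reached their limits. At a generic point of the open set in Lemma 2.4, the Jacobian on each window of length $n$ after $t_0$ is stationary with profile $r$. The messages inside that window cover it. Applying Proposition 3.3 to disjoint windows gives

$$cT\ \ge\ \Big\lfloor\frac{T-t_0}{n}\Big\rfloor\,\frac{n\,(r^*(n)-5)}4.$$

Letting $T\to\infty$ gives $r^*(n)\le4c+5$ for every $n$. By (2), $r$ is bounded.

Choose $m$ and $a$ with $\rho(\infty,m+1)=\rho(\infty,m)=\rho(a,m)$. Choose $t_1\ge a$ such that $\rho_u(a,m)=\rho(a,m)$ for all $u\ge t_1$. For these $u$,

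$$\rho_u(u,m+1)\le\rho(\infty,m+1)=\rho_u(a,m)\le\rho_u(u,m).$$

Take $u=t-m-1$. On an open set of full measure, the differential $dy_t$ lies in the span of $dy_{t-m},\dots,dy_{t-1}$ and $dx_{t-m},\dots,dx_t$.

Put $w=m+t_1$. Then $dy_t$ lies in the span of $dh_{t-1}$ and $dx_t$ for every $t$. For $t\le w$ this holds because $h_{t-1}$ contains all earlier inputs. The constant rank theorem, applied where $(h_{t-1},x_t)$ has maximal rank, gives (a).

By induction, the differential of any later output with respect to the prefix lies in the span of $dh_t$. This holds simultaneously for a generic prefix and generic continuations, and gives the rank bound in (b) for them. Minors that vanish on a dense set vanish everywhere, which proves (b). ∎

**Remark.** Both hypotheses are needed. The mask $y_t=x_{\lceil t/2\rceil}$ has traffic at most one and unbounded state, but it uses absolute position. The lookup $y_t=v_{t-\lfloor q_t\rfloor}$, with $q_t>0$ and zero padding, is time-invariant but not analytic. Also, the state size cannot be bounded in terms of the traffic alone, since a delay by $N$ steps takes one read per token.

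## 5 A Near-Optimal Decoder for Every Mask

We now drop time invariance. The **packing number** $\beta(L)$ is the largest sum of ranks over families of corner blocks with no common position.

**Theorem 5.1.** *For every mask $L$ of size $T\ge2$,*

$$\beta(L)\ \le\ T\tau\ \le\ 2\big(\lceil\log\lceil\log T\rceil\rceil+1\big)\,\beta(L).$$

*The upper bound is attained by a linear decoder that can be built from $L$ with polynomially many arithmetic operations and zero tests.*

The lower bound is immediate from Lemma 2.4. For the upper bound, we recurse on the range of scales, halving the number of dyadic levels at each step.

### 5.1 Recursion on Scales

Pad $L$ with zeros so that $T=2^H$. This does not change $\beta$, and the added steps can be dropped afterwards. A **level-$i$ interval** is a dyadic interval of length $2^i$.

Fix levels $i<j$. Let $I$ be a level-$i$ interval inside the level-$j$ interval $\hat I$. Let $I^-$ and $I^+$ be the parts of $\hat I$ before and after $I$. Define the corner blocks

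$$\mathrm{Out}(I)=L[I^+,I],\qquad \mathrm{In}(I)=L[I,I^-].$$

Let $R(i,j)$ be the sum of their ranks over all $I$, with empty blocks having rank zero.

**Task $(i,j)$.** The last step of each level-$i$ interval $I$ is given $\mathrm{Out}(I)\,x_I$. The first step of each $I$ must obtain $\mathrm{In}(I)\,x_{I^-}$.

Task $(0,H)$ is the decoding problem, apart from the diagonal, which is free.

If $j=i+1$, each left child sends its vector to its right sibling, in a basis of the column space. This takes at most $R(i,j)$ reads.

Otherwise let $k=\lfloor(i+j)/2\rfloor$, and let $I'$ be the level-$k$ interval containing $I$.

1. **Gather.** The last step of $I$ sends its given vector to the last step of $I'$, using $\operatorname{rank}\mathrm{Out}(I)$ cells. Restricting these vectors to the rows after $I'$ and adding them gives the input of Task $(k,j)$.
2. **Recurse.** Solve Tasks $(k,j)$ and $(i,k)$. The input of Task $(i,k)$ is a subvector of the given vector, so it is available without reads.
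3. **Scatter.** Task $(k,j)$ delivers a vector at the first step of $I'$. Its restriction to $I$ lies in the column space of $\mathrm{In}(I)$. Send this restriction to the first step of $I$, using $\operatorname{rank}\mathrm{In}(I)$ cells, and add it to the result of Task $(i,k)$.

Every transmission goes forward in time or stays within one step. Apart from its two subtasks, the task makes at most $R(i,j)$ reads.

*Proof of Theorem 5.1.* The recursion has $\lceil\log H\rceil+1$ depths. The ranges $(i,j]$ at one depth are disjoint.

For a position $(t,s)$ in a block of Task $(i,j)$, the smallest dyadic interval containing $s$ and $t$ has level in $(i,j]$. Blocks of different tasks at one depth are therefore disjoint. Within a task, the Out blocks have disjoint columns and the In blocks have disjoint rows.

So at each depth the Out blocks form a packing, and so do the In blocks. Each depth costs at most $2\beta(L)$. Building the decoder requires only bases of these blocks and the linear maps between them. ∎

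By the argument of Theorem 4.2(a), the same bounds hold for attention with mask $L$ and a kernel of finite rank $N$, with the upper bound multiplied by $N$. With Theorem 4.2(b), this determines the traffic of (6) for every mask and every fixed analytic kernel within a factor $O(\log\log T)$.

### 5.2 The Gap is Attained

**Theorem 5.2.** *For infinitely many $T$, there is a mask with entries in $\{0,1\}$ that has a cover of weight $O(T)$ and yet satisfies $\tau\ge(\log\log T-1)/8$. In particular, $\beta=O(T)$ for these masks.*

The upper bound of Theorem 5.1 is thus tight up to a constant, and no choice of weights on corner blocks removes the gap. The mask interleaves about $\log\log T$ independent problems, each of which is exposed by a different packing. The proof is in Appendix A.1.

### 5.3 Finite Precision

Let $\varepsilon=2^{-p}$. A **word decoder** receives inputs that are multiples of $\varepsilon$ in $[0,1)$, and must emit each output within error $\varepsilon$. Its cells and addresses have $4p$ bits. Within a step it may perform any deterministic computation. This is the usual cell-probe model.

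Define $\beta_\delta$ like $\beta$, counting only singular values larger than $\delta$.

**Theorem 5.3.** *Suppose $T\ge4$, $|L_{ts}|\le1$ and $\varepsilon\le(2T)^{-8}$. The optimal total number of reads of a word decoder is*

$$\Omega\big(\beta_{\sqrt\varepsilon}(L)\big)\qquad\text{and}\qquad O\big(\beta_{\varepsilon^2}(L)\log\log T\big).$$

**Corollary 5.4.** *Suppose there is a $c$ such that, for every $T$, every fixed $z$ and all sufficiently small $\varepsilon$, the attention matrix $M(z)$ in (4) has a word decoder with traffic at most $c$. Then the model is an SSM as in Theorem 4.1.*

The converse therefore does not depend on the decoder being smooth, or on the queries and gates being hidden from it. Both results are proved in Appendix A.2.

## 6 Related Work and Discussion

### 6.1 State Space Models

The link between finite rank and finite state is classical realization theory. Lemma 3.2 is a finite-window form of the argument behind Kronecker's theorem. Passing from rank conditions to input-output recurrences follows the same tradition (Sontag 1979; Leontaritis and Billings 1985). The new step in Section 4 is to obtain the rank condition from a bound on time.

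Massaroli et al. (2023) use realization theory to distill convolutions into SSMs. Hu et al. (2025) extend state space duality to diagonal SSMs and show that rank growth obstructs it for softmax attention. Song (2026) studies the state size needed for long memory. Jenkinson Alvarez (2026) determines the exact continuation state of exponential attention, a close relative of Theorem 4.2(b). Zhou (2026) treats constant update time and constant state size as separate properties. For analytic, time-invariant models, our results show that the first implies the second.

### 6.2 Online Computation

Dyadic algorithms for online products go back to Fischer and Stockmeyer (1974). Oncescu et al. (2024) and Agarwal et al. (2024) apply such methods to convolutional sequence models.

Counting the cells that cross between time intervals originates in the overlap arguments of Cook and Aanderaa (1969) and Paterson, Fischer and Meyer (1974). Pătraşcu and Demaine (2006) developed it for the cell-probe model. The closest predecessor of Theorem 3.1 is the $\Omega(\log T)$ bound of Clifford and Jalsenius (2011) for online convolution with suitably chosen filters. Theorem 3.1 gives the cost of each individual filter, and Theorem 5.1 treats each individual causal matrix.

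Section 5 has parallels in the theory of binary search trees. The packing number resembles the independent rectangle bound (Demaine et al. 2009). Tango trees achieve the same $\log\log$ factor (Demaine et al. 2007), and Wilber's first bound has a gap of about that size (Chalermsook, Chuzhoy and Saranurak 2020; Lecomte and Weinstein 2020). Halving the range of levels is the idea of van Emde Boas (1975).

### 6.3 Limitations

The upper bounds for masks are amortized and assume that the mask is known in advance. They do not charge for arithmetic or for loading coefficients, so they are not bounds on running time. The lower bounds do apply to running time.

The converse concerns exact decoding, or a bound on reads that persists as the precision grows. At one fixed precision, Theorem 5.3 is the relevant statement. The nonlinear recurrence in Theorem 4.4(a) is local. We leave open whether some efficiently computable quantity gives the traffic of every mask within a constant factor.

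## 7 Conclusion

The ranks of the blocks below the diagonal control how much memory a sequence model must read, as well as how much it must keep. For analytic, time-invariant attention, constant reading already forces an SSM. An exact layer with unbounded memory and constant decoding time must give up one of these two hypotheses, for example by using absolute position or discrete addressing.

## Appendix A: Theory Details

### A.1 Proof of Theorem 5.2

**The mask.** Let $H=2^g$ and $T=2^{2H}$, so that $g=\log\log T-1$. For $c=1,\dots,g$, a time has **class $c$** if it is an odd multiple of $2^{g-c}$. The classes are disjoint, and class $c$ has density $\lambda_c=2^c/(2H)$.

Partition the levels $(H,2H]$ into consecutive ranges of length $2^c$. We call these the **$c$-ranges**.

For each $c$-range $(i,j]$ and each level-$j$ interval $\hat I$, the mask has one **piece**. Each level-$i$ interval has a vector of $\lambda_c2^i$ inputs of class $c$. The piece sums these vectors over the level-$i$ intervals in the first quarter of $\hat I$. It adds the sum to the class-$c$ outputs of the last level-$i$ interval of $\hat I$.

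Different pieces have disjoint supports. A piece has rank $\lambda_c2^{\,j-2^c}$, and all its lags exceed $2^{j-1}$.

**A light cover.** Consider a corner block with shorter side $a$ and longer side $b$. Put $u=1+\log(b/a)$.

The times whose class satisfies $2^c\le u$ are all multiples of one integer that is at least $H/u$. They occupy at most $1+au/H$ places on the shorter side, which bounds their contribution to the rank.

For each other class, the block meets at most one piece per level $j$, because that piece's interval must contain the cut. It meets none unless $2^j\le4b$. These classes contribute at most

$$\sum_{c:\,2^c>u}8b\,\lambda_c\,2^{-2^c}=O\big(b\,u\,2^{-u}/H\big)=O(au/H).$$

The block therefore has rank $O(1+au/H)$.

Give each position of lag $\ell$ the weight $1/(\ell H)$, plus an extra $1$ if $\ell=1$. The block has weight at least

$$1+\frac aH\sum_{y=1}^b\frac1{a+y-1}\ \ge\ 1+\frac aH\ln\Big(1+\frac ba\Big)=\Omega(1+au/H).$$

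A constant multiple of these weights is thus a cover. Their total is at most $T+T(1+\ln T)/H=O(T)$.

**The lower bound.** Fix a decoder and a point of the open set in Lemma 2.4. For levels $i<j$ and a level-$i$ interval $I$, take the messages from $I$ to the rest of its level-$j$ interval. Restrict their differentials to the inputs in $I$ of class at least $c$. Let $G_c(i,j)$ be the sum over $I$ of the ranks of these restricted differentials. In particular, $G_{g+1}=0$.

First, for $i<k<j$,

$$G_c(i,j)\le G_c(i,k)+G_c(k,j). \tag{7}$$

To see this, split the messages according to whether they leave the level-$k$ interval $I'$ containing their source. Those that stay account for $G_c(i,k)$. For those that leave $I'$, group both the messages and the inputs by level-$i$ interval. The matrix of differentials is block lower triangular, since no message depends on a later input. Its rank is at least the sum of the ranks of its diagonal blocks. Summing over $I'$ gives (7).

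Second, for every $c$-range $(i,j]$,

$$G_c(i,j)\ge G_{c+1}(i,j)+\lambda_cT/4. \tag{8}$$

Let $I$ lie in the first quarter of $\hat I$. With respect to the inputs in $I$, the class-$c$ outputs of the last level-$i$ interval of $\hat I$ have as differentials exactly the class-$c$ coordinates of $I$. By Lemma 2.4, these $\lambda_c2^i$ coordinates lie in the span of the messages. They vanish on restriction to the classes above $c$, so that restriction lowers the rank by at least $\lambda_c2^i$. Summing over $I$ gives (8).

Let $\Gamma_c$ be the sum of $G_c$ over the $c$-ranges, and set $\Gamma_{g+1}=0$. There are $H/2^c$ such ranges, and each $(c+1)$-range is the union of two of them. By (8) and then (7),

$$\Gamma_c\ \ge\ \Gamma_{c+1}+\frac H{2^c}\cdot\frac{\lambda_cT}4=\Gamma_{c+1}+\frac T8.$$

Hence $\Gamma_1\ge gT/8$. Each message contributes to at most one of the ranks in $\Gamma_1$, so the decoder makes at least $gT/8$ reads. ∎

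### A.2 Proofs of Theorem 5.3 and Corollary 5.4

**Lower bound.** Draw the inputs independently and uniformly. Consider a corner block $L[J,I]$ with $k\ge1$ singular values above $\sqrt\varepsilon$. By the Cauchy–Binet formula, the squares of its $k\times k$ minors sum to at least $\varepsilon^k$. There are at most $T^{2k}$ minors, so some $k\times k$ submatrix $S$ has $|\det S|\ge(\sqrt\varepsilon/T)^k$.

Fix all inputs except the $k$ that index the columns of $S$. Consider the grid points that produce one given list of outputs on $J$, and attach the cube $[0,\varepsilon)^k$ to each. The volume of the union is the probability of that list. The matrix $S$ maps the union into a cube of side $(k+2)\varepsilon\le2T\varepsilon$. The probability is therefore at most

$$(2T\varepsilon)^k\,(T/\sqrt\varepsilon)^k=(2T^2\sqrt\varepsilon)^k\le\varepsilon^{k/4}. \tag{9}$$

So, given the inputs outside $I$, the outputs on $J$ have entropy at least $kp/4$.

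Given the same inputs, these outputs can be recovered from the addresses and contents of the messages from $I$ to $J$. We simulate the decoder up to the start of $I$, skip $I$, and simulate $J$. When a cell not yet written in $J$ is read, we take its content from the list if it appears there, and otherwise from the memory as it was before $I$.

A list of $n$ messages has a prefix-free encoding with $(8p+1)n+1$ bits. Hence

$$\mathbb E\,n\ \ge\ \frac{kp/4-1}{8p+1}=\Omega(k). \tag{10}$$

Summing over a packing proves the lower bound.

**Upper bound.** Use the decoder of Section 5.1. Each exact transmitted vector is a corner block applied to a vector of norm at most $\sqrt T$. Send only its coordinates along the left singular vectors with singular value above $\varepsilon^2$, rounded to multiples of $\varepsilon^2$. These fit in $4p$ bits. The packing argument now bounds the number of reads by $O(\beta_{\varepsilon^2}\log\log T)$.

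Each transmission introduces an error of norm at most $2\sqrt T\varepsilon^2$. This error reaches a given output along at most one route, and on that route it passes only through coordinate restrictions, orthogonal projections and additions. Its norm does not grow. Even after padding there are at most $16T^2$ transmissions, so each output has error at most $32T^{5/2}\varepsilon^2\le\varepsilon$. ∎

**Proof of Corollary 5.4.** Fix $T$, and fix $z$ at which $M(z)$ is stationary with the generic profile $r$. For small $\varepsilon$, every nonzero singular value of every corner block exceeds $\sqrt\varepsilon$. If the entries of $M(z)$ are bounded by $\Lambda\ge1$, the bound in (9) becomes $(2\Lambda T^2\sqrt\varepsilon)^k$, which is still at most $\varepsilon^{k/4}$ for small $\varepsilon$.

By (10), an absolute constant times the expected message counts is a cover of $M(z)$. Proposition 3.3 gives $r^*(T)=O(c+1)$ for every $T$. By (2), $r$ is bounded, which is statement 2 of Theorem 4.1. ∎
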